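\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GCS}{\mathrm{GCS}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How far can label shift be relaxed?\\
Learnability and identifiability of stable shift models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unsupervised transfer learning needs an assumption that links a labelled source to an unlabelled target, and ever weaker assumptions continue to be proposed. We study how far this can go for classification with finitely many classes, importance weights bounded above and below, and class probabilities bounded away from zero. Call an assumption \emph{stable} if it survives recoding the features and recording extra features whose mechanism is the same in both domains. We prove that a stable relaxation of label shift admits uniformly consistent classification over composite smoothness classes if and only if it is contained in general conditional shift (GCS). One pair of distributions outside GCS is enough to keep the minimax excess risk above a positive constant at all sample sizes, even when the source distribution is known. We then study \emph{invariances}, the stable assumptions that are equivalence relations and also survive the deletion of such features. An invariance containing label shift is identifiable if and only if it lies in one member of an explicit $(k-1)$-parameter family of models, where $k$ is the number of classes. GCS is the only member that treats the labels symmetrically, and the others appear to be new. Finally, an identifiable invariance that treats the labels symmetrically and allows every change of class proportions can only add constants to the source logits, and these constants are determined by the class proportions.
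\end{abstract}

\section{Introduction}

A classifier is often built in one population and used in another where no labels are available. The unlabelled data show how the features have changed. Any conclusion about the target labels must come from an assumption relating the two populations. The classical choices are covariate shift \citep{Shimodaira} and label shift \citep{Saerens}. Both are restrictive, and a large literature proposes a weaker assumption, checks that it identifies the target, and constructs a classifier under it. This paper asks which assumptions could pass those checks.

\subsection{Problem statement}

Let $P$ and $Q$ be the source and target laws of a feature $X$ and a label $Y\in[k]=\{1,\ldots,k\}$, $k\ge2$. We observe $n_P$ draws of $(X,Y)$ from $P$ and $n_Q$ draws of $X$ from the marginal $Q_X$, all independent. Write $p_y$ and $q_y$ for the laws of $X$ given $Y=y$ in the two domains. Label shift ($\LS$) states that $q_y=p_y$ for all $y$. \citet{LL} work under the weaker \emph{general conditional shift} ($\GCS$),
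\begin{equation}\label{gcs}
\frac{dq_y}{dp_y}(x)=h(x),\qquad y\in[k],
\end{equation}
where $h$ is unknown. They show that the target Bayes classifier can be learned without estimating $h$, at a rate governed by the intrinsic dimension of the source logits.

Is \eqref{gcs} one convenient relaxation among many, or is it the limit of what can be done? To make this a mathematical question, we must say which assumptions are to be compared. Covariate shift, label shift and GCS have a common property. Suppose that one of them holds between two hospitals, and that both hospitals add a diagnostic test whose result, given the existing features and the disease, has the same law at both sites. Then the assumption still holds. It also holds after any one-to-one recoding of the features. We call an assumption with this property \emph{stable}.

The three assumptions have two further properties. They survive the removal of such a test, and each says that something is the same in the two domains, so that it is an equivalence relation. We call such an assumption an \emph{invariance}. Our aim is to determine the learnable stable assumptions and the identifiable invariances that relax label shift.

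\subsection{Our contributions}

Throughout, importance weights are bounded above and below, and conditional class probabilities are bounded below. The bounds may depend on the pair $(P,Q)$.

\begin{enumerate}
\item \emph{GCS is the largest learnable stable relaxation of label shift} (Theorem \ref{learn}). Over composite smoothness classes, a stable model containing label shift has one of two behaviours. Either it is contained in GCS and the rate of \citet{LL} is attainable, or, on a class of sufficiently large radius, its minimax excess risk is bounded away from zero. In addition, every learnable stable model has weights of the form $h(x)\lambda_y$, whether or not it contains label shift.

\item \emph{We determine the identifiable invariances that contain label shift} (Theorem \ref{ident}). The maximal ones form a family $\GCS_v$, indexed by the vectors $v\in[0,1]^k$ with $\max_yv_y=1$. When all $v_y>0$, the model is $dq_y/dp_y=h^{v_y}$ with $h$ unknown. Only $v=(1,\ldots,1)$, which gives GCS, is learnable without restricting $h$.

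\item \emph{We describe invariances that need not contain label shift} (Theorem \ref{general} and Corollary \ref{logit}). Suppose that an identifiable invariance treats the labels symmetrically and allows all changes of class proportions. Then the target logits equal the source logits plus constants that depend only on the two vectors of proportions.
\end{enumerate}

No continuity, convexity or parametric form is imposed on the models. The sufficiency of GCS for learning is due to \citet{LL}. What is new is its necessity, together with the classification results.

\subsection{Related works}

Condition \eqref{gcs} appeared earlier as the assumption of identical density ratios in \citet{T14}. That paper shows that it fits $Q_X$ exactly whenever the label-shift likelihood equations have an interior solution, and that the fit is unique under linear independence. This limits the models that can \emph{contain} GCS. It says nothing about models that relax label shift in a different direction, and Theorem \ref{ident} exhibits a continuum of identifiable ones.

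Weights of the form $h(x)\lambda_y$ define the factorizable joint shift of \citet{He}. \citet{T22} describes these shifts, shows that they are not identifiable in general, and treats \eqref{gcs} as one natural way to fix the free constants; see also \citet{T23,T26}. In that work factorization is a hypothesis. Here both the factorization and the choice of constants are conclusions.

Other routes to identification use particular coordinates, parametric tilts, transformations or latent structure \citep{Chen,Maity,Cheng,GH,Ng}. Such assumptions are in general not stable, and our theorems do not rule them out. Theorem \ref{learn} shows that a learnable relaxation of label shift has to give up stability if it is to cover anything outside GCS.

The impossibility results of \citet{BD10} and \citet{BU} concern specific combinations of assumptions. Our lower bound borrows from the latter, and from \citet{RR}, the idea of hiding a weight function in a fine partition. Classifying statistical objects by their behaviour under Markov kernels goes back to \citet{Cencov}.

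\subsection{Organization}

Section \ref{setting} gives the definitions. Section \ref{sec-learn} treats learnability, and Section \ref{sec-ident} treats identifiability. Section \ref{disc} discusses the scope of the results. All proofs are in the supplementary information that follows it.

\section{Shift models and nonparametric classification}\label{setting}

\subsection{Notation}

The number of classes $k$ is fixed, and feature spaces are arbitrary standard Borel spaces. For a law $P$ on $\X\times[k]$, let $\pi_P$ be the vector of class proportions and $\eta_P(x)$ the vector of conditional class probabilities. We call $P$ a \emph{population} if the entries of $\eta_P$ are bounded away from zero. A \emph{shift} is a pair $(P,Q)$ of populations on one space whose \emph{weight} $\rho_y(x)=(dQ/dP)(x,y)$ is bounded away from zero and infinity. We write $\rho(x)=(\rho_1(x),\ldots,\rho_k(x))$. Identities between functions are understood almost everywhere. The symbols $e_y$ and $\one$ denote the unit vectors and the vector of ones, $\odot$ is the entrywise product, and $\KL$ is the Kullback--Leibler divergence.

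\begin{definition}[Refinement]
A shift $(\tilde P,\tilde Q)$ on $\tilde\X$ \emph{refines} a shift $(P,Q)$ on $\X$ if there is a measurable $T:\tilde\X\to\X$ such that $(T(\tilde X),Y)$ has law $P$ under $\tilde P$, and $\tilde\rho(\tilde x)=\rho(T(\tilde x))$.
\end{definition}

Equivalently, $(T(\tilde X),Y)$ has laws $P$ and $Q$ in the two domains, and the conditional law of $\tilde X$ given $(T(\tilde X),Y)$ is common to both.

\begin{definition}[Stable models and invariances]
A \emph{model} $\M$ is a class of shifts. It is \emph{stable} if it contains all refinements of its members. A stable model is an \emph{invariance} if it contains a shift whenever it contains one of its refinements, and if it is an equivalence relation on the populations of each space.
\end{definition}

Label shift, covariate shift and GCS are invariances. Their weights are $\pi_{Q,y}/\pi_{P,y}$, $h(x)$ and $h(x)\pi_{Q,y}/\pi_{P,y}$, respectively. The class of \emph{factorizable} shifts, with weights $h(x)\lambda_y$, is also an invariance. A bound on an $f$-divergence between $P$ and $Q$, or between each $p_y$ and $q_y$, defines a stable model.

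\subsection{Identifiability}

A population is \emph{nondegenerate} if its $k$ class-conditional laws are linearly independent. Even label shift needs this condition.

\begin{definition}
A model $\M$ is \emph{identifiable} if $Q=Q'$ whenever $(P,Q),(P,Q')\in\M$, $Q_X=Q'_X$, and $P,Q,Q'$ are nondegenerate.
\end{definition}

\subsection{Nonparametric setting for classification}

Following \citet{LL}, we use the composite smoothness classes of \citet{SH}. Fix a dimension $d$, a depth $L$, the layer widths, effective dimensions $d_i\ge1$ and smoothness indices $\theta_i>0$. Let $\mathcal G(B)$ consist of the real functions $g_L\circ\cdots\circ g_0$ on $[0,1]^d$ such that each $g_i$ maps between cubes with coordinates in $[-B,B]$, and each component of $g_i$ depends on at most $d_i$ arguments and has $\theta_i$-H\"older norm at most $B$. Put
\[
\gamma_n=\max_{0\le i\le L}n^{-\tilde\theta_i/(2\tilde\theta_i+d_i)},
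\qquad \tilde\theta_i=\theta_i\prod_{j>i}\min(\theta_j,1).
\]
For $B\ge1$, let $\mathcal P(\M,B)$ be the set of shifts in $\M$ on $[0,1]^d$ for which
\[
\log\frac{\eta_{P,y}}{\eta_{P,k}}\in\mathcal G(B)\ \ (y<k),\qquad
B^{-1}\le\rho_y\le B,\qquad
\E_P(\eta_P\eta_P^\top)\succeq B^{-1}I .
\]
The last condition is a quantitative form of nondegeneracy. The target excess risk of a classifier $f$ is
\begin{equation}\label{excess}
\mathcal E_Q(f)=\int\Big\{\max_y\rho_y(x)\eta_{P,y}(x)-\rho_{f(x)}(x)\eta_{P,f(x)}(x)\Big\}\,P_X(dx).
\end{equation}
The minimax excess risk is
\[
\mathcal R_{n_P,n_Q}(\M,B)=\inf_{\hat f}\sup_{(P,Q)\in\mathcal P(\M,B)}\E\,\mathcal E_Q(\hat f),
\]
where an empty supremum is zero and $\hat f$ may depend on $\M$ and $B$. We call $\M$ \emph{learnable} if, for every $B$, this risk tends to zero as $n_P,n_Q\to\infty$.

\section{The largest learnable stable relaxation}\label{sec-learn}

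\begin{theorem}\label{learn}
Let $\M$ be a stable model.
\begin{enumerate}
\item[(i)] If $\M\subset\GCS$, then for every $B$ there is a constant $C$ such that
\[
\mathcal R_{n_P,n_Q}(\M,B)\le C\big(\gamma_{n_P}+n_Q^{-1/2}\big).
\]
\item[(ii)] Suppose that $\M$ contains a shift that is not factorizable, or that $\LS\subset\M$ and $\M\not\subset\GCS$. Then there are $B<\infty$ and $c>0$ such that
\[
\mathcal R_{n_P,n_Q}(\M,B)\ge c\qquad\text{for all }n_P,n_Q .
\]
This remains true if the learner is given $P$.
\end{enumerate}
In particular, a stable model containing label shift is learnable if and only if it is contained in $\GCS$.
\end{theorem}

Part (i) is essentially Theorem 3 of \citet{LL}, and we include a short proof for our class. In part (ii), $B$ and $c$ depend on the offending shift. The hard instances have a single source distribution, whose logits are infinitely differentiable functions of one coordinate. Extra smoothness or a lower intrinsic dimension therefore cannot help.

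The proof explains the role of the normalization in \eqref{gcs}. Consider a weight $h(x)\lambda_y$ and let $\kappa_y=\int h\,dp_y$. The correct adjustment multiplies the source class probabilities by $\lambda$. We construct refinements whose data are nearly indistinguishable from those of a pure label shift with weights close to $\lambda\odot\kappa$. The adjustments $\lambda$ and $\lambda\odot\kappa$ always give the same decisions only if $\kappa$ is constant, and constancy of $\kappa$ is exactly GCS.

\section{Identifiable invariances}\label{sec-ident}

Identifiability asks only that the target be determined by $P$ and $Q_X$. It leaves room for more models.

\subsection{Comonotone weights}

Call a shift \emph{comonotone} if any two points in the support of the random vector $\rho(X)$ are comparable in the coordinatewise order. Thus no two classes disagree about which of two feature values has the larger weight.

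\begin{prop}\label{como}
A shift belongs to some identifiable stable model if and only if it is comonotone.
\end{prop}

\subsection{Invariances that contain label shift}

Let $\mathcal V=\{v\in[0,1]^k:\max_yv_y=1\}$. For $v\in\mathcal V$, a shift is a \emph{$v$-tilt} if there is a bounded function $a$ such that
\begin{equation}\label{tilt}
\frac{dq_y}{dp_y}=\exp\{v_y(a-t_y)\},\qquad
t_y=\begin{cases}
v_y^{-1}\log\int e^{v_ya}\,dp_y,&v_y>0,\\
\int a\,dp_y,&v_y=0.
\end{cases}
\end{equation}
The shift determines $a$ up to an additive constant. It therefore determines the \emph{offset} $t=(t_1,\ldots,t_k)$ modulo $\R\one$.

Let $\GCS_v$ be the class of $v$-tilts whose offset lies in $\R\one$. In other words, for some function $h$ bounded away from zero and infinity,
\[
q_y=h^{v_y}p_y\ \text{ for all }y,\qquad
\int\log h\,dp_y=0\ \text{ whenever }v_y=0 .
\]
In particular, $\GCS_{\one}=\GCS$.

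\begin{theorem}\label{ident}
An invariance containing label shift is identifiable if and only if it is contained in $\GCS_v$ for some $v\in\mathcal V$. The models $\GCS_v$ are distinct, and they are precisely the maximal identifiable invariances containing label shift.
\end{theorem}

Under $\GCS_v$, one unknown change of environment acts on all classes, with specified relative strengths $v_y$. Identifiability follows from an identity that holds for every $v$-tilt:
\begin{equation}\label{kl}
\int a\,d(Q_X-P_X)=(\pi_Q-\pi_P)\cdot t+
\sum_{y:\,v_y>0}\frac{\pi_{P,y}\KL(p_y\|q_y)+\pi_{Q,y}\KL(q_y\|p_y)}{v_y}.
\end{equation}
When $t\in\R\one$, the first term vanishes, so any change in the class-conditional laws changes the feature marginal. The main work is to prove that there are no other possibilities.

For $v\ne\one$, the model $\GCS_v$ contains shifts that are not factorizable. It is therefore identifiable but, by Theorem \ref{learn}, not learnable.

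\begin{example}[Stability alone does not suffice in Theorem \ref{ident}]
Consider the weights $\rho_y(x)=\lambda_y+g(x)$ with $\int g\,dp_y=0$ for all $y$. This model is stable and contains label shift. It satisfies $\E_Q\eta_P=\E_P(\eta_P\eta_P^\top)\lambda$, which is the probability-average equation of \citet{Bella} and \citet{T14}. For nondegenerate $P$ this identifies $\lambda$, and then $g=dQ_X/dP_X-\lambda\cdot\eta_P$. If $\lambda$ is not constant and $g$ takes at least three values, the shift is not a $v$-tilt for any $v$.
\end{example}

\subsection{Invariances that need not contain label shift}

A model has \emph{free proportions} if every pair of positive probability vectors occurs as $(\pi_P,\pi_Q)$ for one of its shifts. A class $y$ is \emph{frozen} if $q_y=p_y$ for every shift in the model. For a map $\psi$ from positive probability vectors to $\R^k$, let $\M_{v,\psi}$ be the class of $v$-tilts with
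\[
t=\psi(\pi_Q)-\psi(\pi_P)\quad\text{modulo }\R\one .
\]

\begin{theorem}\label{general}
\begin{enumerate}
\item[(i)] Let $\M$ be an identifiable invariance with free proportions. There is $v\in\mathcal V$ such that every shift in $\M$ is a $v$-tilt.
\item[(ii)] If in addition no class is frozen, then all $v_y>0$ and $\M\subset\M_{v,\psi}$ for some $\psi$.
\item[(iii)] Every $\M_{v,\psi}$ is an invariance with free proportions. It is identifiable if $(\pi'-\pi)\cdot\{\psi(\pi')-\psi(\pi)\}\ge0$ for all $\pi,\pi'$.
\end{enumerate}
\end{theorem}

\begin{coro}\label{logit}
Let $\M$ be an identifiable invariance with free proportions that is closed under permutations of the labels. There are positive functions $g_1,\ldots,g_k$ such that every $(P,Q)\in\M$ satisfies
\[
\eta_{Q,y}(x)\ \propto\ \eta_{P,y}(x)\,\frac{g_y(\pi_Q)}{g_y(\pi_P)} .
\]
If $\M$ also contains label shift, then $\M\subset\GCS$.
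\end{coro}

For example, $v=\one$ and $\psi_y(\pi)=(1-\tau)\log\pi_y$ give $g_y(\pi)=\pi_y^\tau$, which has the form of the tempered logit adjustment of \citet{Menon}. This model is identifiable for every $\tau\le1$. It is covariate shift at $\tau=0$ and GCS at $\tau=1$.

\section{Discussion}\label{disc}

GCS has two characterizations among relaxations of label shift. It is the largest learnable stable model, and it is the largest identifiable invariance that treats the labels symmetrically. To learn under a relaxation that goes outside GCS, one must use something that a stable model ignores, such as a geometry on the features, a distinguished coordinate or smoothness of the weights.

Our results concern finite label sets and bounded weights. Theorem \ref{general} gives a necessary form and a sufficient condition on $\psi$. It does not give an exact criterion on $\psi$, and its second part excludes frozen classes. Theorem \ref{ident} has neither limitation. Minimax rates under $\GCS_v$ with a smooth $h$ remain to be determined, and \eqref{kl} is a natural starting point.

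\section*{Supplementary information}

\subsection*{S1. Proof of Theorem \ref{learn}(i)}

Write $\eta=\eta_P$. The class $\mathcal G(B)$ has sup-norm $\varepsilon$-entropy $O(\varepsilon^{-\max_id_i/\tilde\theta_i})$. This follows from the entropy of H\"older balls \citep[Theorem 2.7.1]{VW} and the composition bound in \citet[Lemma 3]{SH}. Hence each coordinate of $\eta$ lies within $\gamma_{n_P}$ of a fixed finite set of log-cardinality $O(n_P\gamma_{n_P}^2)$.

Least squares over $N$ bounded functions has mean squared error at most a constant times the best squared approximation error plus $(1+\log N)/n_P$ \citep[Theorem 7.1]{Gyorfi}. Fitting each coordinate and projecting onto the simplex therefore gives $\hat\eta$ with $\E\|\hat\eta-\eta\|_{L^2(P_X)}\le C\gamma_{n_P}$.

Let $\lambda^0_y=\pi_{Q,y}/\pi_{P,y}$, so that $\lambda^0\in\Lambda=[B^{-1},B]^k$ and $\rho=h\lambda^0$ with $h\le B^2$. Define
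\[
\ell(\lambda)=\E_Q\log\{\lambda\cdot\eta(X)\}-\lambda\cdot\pi_P .
\]
Since $dQ_X/dP_X=h\,\lambda^0\cdot\eta$ and $\int h\,dp_y=1$, we have $\nabla\ell(\lambda^0)=\E_P(h\eta)-\pi_P=0$. On $\Lambda$, $-\nabla^2\ell\succeq B^{-4}I$.

Let $\hat\ell$ be the version of $\ell$ that uses $\hat\eta$, the empirical source proportions and the target sample. Let $\hat\lambda$ maximize it on $\Lambda$. Then $\nabla\hat\ell(\hat\lambda)\cdot(\hat\lambda-\lambda^0)\ge0$, and strong concavity gives
\[
\|\hat\lambda-\lambda^0\|\le B^4\sup_\Lambda\|\nabla\hat\ell-\nabla\ell\| .
\]
The map $(\lambda,u)\mapsto u/(\lambda\cdot u)$ is bounded and Lipschitz for $\lambda\in\Lambda$ and $u$ in the simplex. Given the source data, the target fluctuation is thus an empirical process with a bounded finite-dimensional Lipschitz index. So the supremum has expectation $O(\gamma_{n_P}+n_P^{-1/2}+n_Q^{-1/2})$.

By \eqref{excess}, the classifier $\arg\max_y\hat\lambda_y\hat\eta_y$ has excess risk at most $2B^2\int\|\hat\lambda\odot\hat\eta-\lambda^0\odot\eta\|_\infty\,dP_X$. As $n_P^{-1/2}\le\gamma_{n_P}$, the claim follows. \qed

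\subsection*{S2. Proof of Theorem \ref{learn}(ii)}

Let $(P,Q)\in\M$ be the offending shift, and write $\eta=\eta_P$.

\paragraph{Step 1: decomposing the source.}
Let $u^0$ be a positive probability vector and $\xi$ a bounded probability density with respect to $P_X$. Both are chosen below. For $z\in[k]$ put
\[
u^z=(1-\varepsilon)e_z+\frac{\varepsilon}{k}\one,\qquad
b_z(x)=\frac{\eta_z(x)-\varepsilon/k}{1-\varepsilon},\qquad
\beta_z=\frac{u^0_z-\varepsilon/k}{1-\varepsilon}.
\]
For small $\varepsilon>0$, the $b_z$ and $\beta_z$ are bounded away from zero. Also $\eta=\sum_zb_zu^z$ and $u^0=\sum_z\beta_zu^z$. For small $\delta>0$, the measures
\[
\nu_0=\delta\xi P_X,\qquad \nu_z=(b_z-\delta\beta_z\xi)P_X\quad(z\in[k])
\]
are positive, and
\begin{equation}\label{decomp}
P(dx,y)=\sum_{z=0}^k\nu_z(dx)\,u^z_y .
\end{equation}
Their masses are $m_0=\delta$ and $m_z=\E_Pb_z-\delta\beta_z$, which do not depend on $\xi$.

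\paragraph{Step 2: refinements with a common source.}
For $z=0,\ldots,k$, let slab $z$ be the set of points of $[0,1]^d$ whose first coordinate lies in $[2z/(2k+2),(2z+1)/(2k+2))$. Let $\tilde P$ spread mass $m_z$ uniformly on slab $z$, with label probabilities $u^z$ there. The slabs are separated, so the logits extend to infinitely differentiable functions of the first coordinate. These lie in $\mathcal G(B)$ for large $B$, by taking all later layers to be coordinate projections. The vectors $u^1,\ldots,u^k$ are linearly independent, so the eigenvalue condition also holds for large $B$.

Cut each slab into $N$ equal cells along the first coordinate. A point then has a slab index $z$, a cell index $l\in[N]$ and a relative position $s\in[0,1)$ in its cell. Choose a measurable $F_z:[0,1)\to\X$ that sends Lebesgue measure to $\nu_z/m_z$. For $\omega\in[0,1)^N$ define
\[
T_\omega=F_z\big((s+\omega_l)\bmod1\big),\qquad
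\frac{dQ_\omega}{d\tilde P}=\rho_y(T_\omega).
\]
By \eqref{decomp}, $(\tilde P,Q_\omega)$ refines $(P,Q)$. It therefore belongs to $\mathcal P(\M,B)$ for a $B$ that depends on neither $N$ nor $\omega$. We give $\omega$ the uniform prior. The source distribution carries no information about $\omega$.

\paragraph{Step 3: the shift is not factorizable.}
Some ratio $\rho_i/\rho_j$ is not constant. Choose $u^0_j/u^0_i$ strictly between its essential infimum and supremum, and make the other entries of $u^0$ small. Then each of $i$ and $j$ is the unique maximizer of $u^0_y\rho_y(X)$ with positive probability. Hence
\[
\Gamma=\E_P\max_yu^0_y\rho_y(X)-\max_y\E_P\,u^0_y\rho_y(X)>0 .
\]
Take $\xi=1$. The likelihood of the target sample involves $\omega_l$ only if some observation has cell index $l$. For each of the other indices, of which there are at least $N-n_Q$, $\omega_l$ is uniform given the data. At every point of such a cell in slab $0$, $T_\omega$ then has conditional law $P_X$.

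By \eqref{excess}, each such cell contributes at least $\delta\Gamma/N$ to the posterior expected excess risk. The minimax risk is therefore at least $\delta\Gamma(1-n_Q/N)$. Let $N\to\infty$.

\paragraph{Step 4: the shift is factorizable but not in GCS.}
Now $\LS\subset\M$, $\rho=h\lambda$, and $\kappa_y=\int h\,dp_y$ is not constant. Take $\kappa_j>\kappa_i$. Choose $u^0$ with $1<u^0_i\lambda_i/(u^0_j\lambda_j)<\kappa_j/\kappa_i$ and all other entries small. Then $u^0\odot\lambda$ has the unique maximizer $i$, and $u^0\odot\lambda\odot\kappa$ has the unique maximizer $j$.

The numbers $w_z=\beta_z(\lambda\cdot u^z)/(\lambda\cdot u^0)$, $z\in[k]$, sum to one. Set
\[
\Xi=\sum_{z=1}^k\frac{w_zb_z}{m_z},\qquad \xi=\frac{\Xi}{\E_P\Xi}.
\]
This density stays bounded as $\delta\to0$, so Step 1 applies. Since $\E_P\Xi=1+\delta\sum_zw_z\beta_z/m_z$,
\[
\sum_{z=1}^kw_z\frac{\nu_z}{m_z}=\{\Xi-(\E_P\Xi-1)\xi\}P_X=\xi P_X=\frac{\nu_0}{m_0}.
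\]
With $\bar h_z=\int h\,d\nu_z/m_z$, it follows that $\bar h_0=\sum_{z\ge1}w_z\bar h_z$.

Define $\lambda'$ by the $k$ equations
\begin{equation}\label{match}
\lambda'\cdot u^z=\bar h_z\,\lambda\cdot u^z,\qquad z\in[k].
\end{equation}
Multiplying by $\beta_z$ and summing shows that \eqref{match} holds for $z=0$ as well. As $\delta\to0$ and then $\varepsilon\to0$, we have $u^z\to e_z$ and $\bar h_z\to\kappa_z$, so $\lambda'\to\lambda\odot\kappa$. Fix $\varepsilon$ and $\delta$ such that $\lambda'$ is positive and $j$ uniquely maximizes $u^0\odot\lambda'$.

Let $Q_*$ have density $\lambda'_y$ with respect to $\tilde P$. By \eqref{match}, it gives every slab the same mass as $Q_\omega$ does. Thus $Q_*$ is a probability law and $(\tilde P,Q_*)$ is a label shift. It lies in $\mathcal P(\M,B)$ after enlarging $B$.

On slab $0$ the Bayes label is $j$ under $Q_*$ and $i$ under every $Q_\omega$, and $h$ is bounded below. So there is $c_0>0$, independent of $N$ and $\omega$, such that
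\[
\mathcal E_{Q_*}(f)+\mathcal E_{Q_\omega}(f)\ge c_0\qquad\text{for every classifier }f .
\]
The density of $Q_{\omega,X}$ with respect to $Q_{*,X}$ is $h(T_\omega)/\bar h_z$, and its average over $\omega_l$ is one. Let $H$ be the event that the target observations have distinct cell indices. On $H$, the sample likelihood ratio $L_\omega$ satisfies $\int L_\omega\,d\omega=1$. Writing $\E_*$ and $\E_\omega$ for the corresponding expectations,
\begin{align*}
\E_*\mathcal E_{Q_*}(\hat f)+\int\E_\omega\mathcal E_{Q_\omega}(\hat f)\,d\omega
&\ge\E_*\Big[1_H\int L_\omega\{\mathcal E_{Q_*}(\hat f)+\mathcal E_{Q_\omega}(\hat f)\}\,d\omega\Big]\\
&\ge c_0\Big(1-\frac{n_Q^2}{2N}\Big).
\end{align*}
Letting $N\to\infty$ shows that the minimax risk is at least $c_0/2$. \qed

\subsection*{S3. Proof of Proposition \ref{como}}

We first show that the counterexamples constructed below can be made nondegenerate.

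\begin{lemma}\label{split}
Let $(P,Q)$ and $(P,Q')$ be shifts with weights $\rho$ and $\rho'$, such that $Q\ne Q'$ and $Q_X=Q'_X$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\rho=\rho'$ on a set of positive mass.
\item[(b)] $Q'=P$, and there are labels $i,j$ and a set of positive mass on which $\rho_i>1>\rho_j$, $\rho_i$ is not constant, and $\rho_j$ is a nondecreasing function of $\rho_i$.
\end{enumerate}
Then no stable model containing both shifts is identifiable.
\end{lemma}

\begin{proof}
Put $\Delta=\rho-\rho'$, so that $\Delta\cdot\eta_P=0$. Let $\Pi_x$ be the orthogonal projection onto $\Delta(x)^\perp$. Append a feature $Z\in[k]\times\{+,-\}$ with
\[
P\{Z=(l,\pm),\,Y=y\mid X=x\}=\frac{(\eta_P(x)\pm\varepsilon\Pi_xe_l)_y}{2k},
\]
and keep both weights. For small $\varepsilon$ this refines both shifts. The vectors $\eta_P(x)\pm\varepsilon\Pi_xe_l$ are orthogonal to $\Delta(x)$, so the two feature marginals remain equal. These vectors also span $\Delta(x)^\perp$.

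If the refined source were degenerate, a fixed $b\ne0$ would be orthogonal to all of them, so $b\in\R\Delta(x)$ almost everywhere. Degeneracy of a refined target would similarly give $b\odot\rho(x)\in\R\Delta(x)$ or $b\odot\rho'(x)\in\R\Delta(x)$. Under (a) this is impossible. Under (b) it would make
\[
\frac{\rho_i-1}{1-\rho_j}\qquad\text{or}\qquad\frac{1-1/\rho_i}{1/\rho_j-1}
\]
constant on the given set. Both are strictly increasing functions of $\rho_i$ there, a contradiction.
\end{proof}

For a vector $\Delta$ with $\Delta_i>0>\Delta_j$, let $(\one\cdot\Delta)_\pm$ be the positive and negative parts of its sum. Then
\begin{equation}\label{balance}
c(\Delta)=\one+\frac{(\one\cdot\Delta)_-}{\Delta_i}e_i+\frac{(\one\cdot\Delta)_+}{|\Delta_j|}e_j
\quad\text{satisfies}\quad c(\Delta)\cdot\Delta=0 .
\end{equation}

Suppose that $(P,Q)$ is not comonotone. There are labels $i,j$, a number $\varepsilon>0$ and disjoint sets $E,E'$ of positive mass such that $\Delta=\rho(x)-\rho(x')$ has $\Delta_i\ge\varepsilon$ and $\Delta_j\le-\varepsilon$ on $E\times E'$. Put $c(x,x')=c(x',x)=c(\Delta)$ for $(x,x')\in E\times E'$, and $c=0$ elsewhere.

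Define a law $\tilde P$ on $\X^2\times[k]$ as the sum of two measures. The first is $\delta c_y(x,x')P_X(dx)P_X(dx')$. The second is
\[
\Big\{\eta_{P,y}(x)-\delta\int c_y(x,x'')P_X(dx'')\Big\}P_X(dx),
\]
placed on the diagonal $x'=x$. For small $\delta$, $\tilde P$ is a population under which both $(X,Y)$ and $(X',Y)$ have law $P$.

The weights $\rho(x)$ and $\rho(x')$ thus give two different refinements of $(P,Q)$ with source $\tilde P$. Their feature marginals agree by \eqref{balance}, and the weights agree on the diagonal. Lemma \ref{split}(a) applies.

Conversely, let $(P,Q)$ be comonotone and let $\M$ be the stable model of all its refinements. If two members have the same source, their weights are comparable at almost every point. Equality of the feature marginals makes the difference of the weights orthogonal to a positive vector. The difference is therefore zero. \qed

\subsection*{S4. Operations within an invariance}

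Write a population as $(\pi;p)$, where $p=(p_1,\ldots,p_k)$ is a \emph{family}: a collection of probability laws whose mutual density ratios are bounded. Products $p\otimes g$ of families are taken label by label. Fix an invariance $\M$, and write $P\sim Q$ for $(P,Q)\in\M$. For every family $g$,
\begin{equation}\label{append}
(\pi;p)\sim(\pi';q)\quad\Longleftrightarrow\quad(\pi;p\otimes g)\sim(\pi';q\otimes g).
\end{equation}

\emph{Products.} If $(\pi;p)\sim(\pi';q)$ and $(\pi';g)\sim(\pi'';g')$, then \eqref{append} and transitivity give $(\pi;p\otimes g)\sim(\pi'';q\otimes g')$. The log weights add. The support of the new log weight contains all sums of support points of the two old ones.

\emph{Loops.} A \emph{loop} is a shift in $\M$ with $\pi_P=\pi_Q$. Every $(\pi;p)\sim(\pi';q)$ yields loops at both of its endpoints:
\begin{equation}\label{loops}
(\pi;p\otimes q)\sim(\pi;q\otimes p),\qquad(\pi';p\otimes q)\sim(\pi';q\otimes p).
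\end{equation}
The first passes through $(\pi';q\otimes q)$ and the second through $(\pi;p\otimes p)$. Both have log weight $\log\rho(x)-\log\rho(x')$.

\emph{Moving loops.} If proportions are free, a loop $(\pi;p)\sim(\pi;q)$ can be moved to any $\pi'$. Choose $(\pi;g)\sim(\pi';g')$. Then
\[
(\pi';p\otimes g')\sim(\pi;p\otimes g)\sim(\pi;q\otimes g)\sim(\pi';q\otimes g'),
\]
and \eqref{append} removes $g'$.

The next lemma is the main tool. It allows the source to be changed while the weight and both vectors of proportions are kept.

\begin{lemma}[Reweighting]\label{rew}
Let $(\pi;p)\sim(\pi';q)$ and $r_y=dq_y/dp_y$. Let $p'$ be a family such that $p'_y\le Cp_y$ for some $C$, $\int r_y\,dp'_y=1$ for all $y$, and $p'_y=p_y$ whenever $q_y=p_y$. Then $(\pi;p')\sim(\pi';q')$, where $q'_y=r_yp'_y$.
\end{lemma}

\begin{proof}
We first make a small change of the source, and then amplify it.

\emph{A small change.} Put $\varphi_y=dp'_y/dp_y-1$, so that $\int\varphi_y\,dp_y=\int\varphi_y\,dq_y=0$. Let $g=p\otimes q$ and $g'=q\otimes p$. If $q_y\ne p_y$, then $g_y\ne g'_y$. In that case some affine function $\chi_y$ of an indicator has $\int\chi_y\,dg_y=1$ and $\int\chi_y\,dg'_y=0$. For the other labels $\varphi_y=0$, and we put $\chi_y=0$.

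Choose an integer $n\ge2$ so large that $W_y(x,x')=1+n^{-1}\varphi_y(x)\chi_y(x')$ lies in $[1/2,3/2]$. Then
\[
(\pi;W\,p\otimes g)\sim(\pi;W\,p\otimes g')\sim(\pi';W\,q\otimes g')\sim(\pi';W\,q\otimes g).
\]
The first link refines the first loop in \eqref{loops} through $x'$, because $\int\varphi_y\,dp_y=0$. The second refines the given shift through $x$, because $\int\chi_y\,dg'_y=0$. The third refines the inverse of the second loop through $x'$, because $\int\varphi_y\,dq_y=0$.

The composite shift has the original weight $\rho(x)$. Under its source, $x$ has conditional laws $p^*=(1+\varphi/n)p=(1-1/n)p+p'/n$. Deleting $x'$ gives
\begin{equation}\label{small}
(\pi;p^*)\sim(\pi';rp^*).
\end{equation}

\emph{Amplification.} Define
\[
P_0=(\pi;p\otimes q'),\qquad P_1=(\pi;q\otimes p'),\qquad Q_0=(\pi';q\otimes q').
\]
For $n$ populations, let $[\,\cdot,\ldots,\cdot\,]$ denote their uniform mixture, with the index of the stratum recorded as a feature.

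The shift from $[P_1,P_0,\ldots,P_0]$ to $[Q_0,\ldots,Q_0]$ refines \eqref{small}: read the second coordinate in the first stratum, and the first coordinate in the others. The shift from $[P_0,\ldots,P_0]$ to $[Q_0,\ldots,Q_0]$ refines the given one. Hence
\[
[P_1,P_0,\ldots,P_0]\sim[P_0,P_0,\ldots,P_0].
\]
This shift has weight one outside the first stratum. We may collapse each of the other strata to a point, and then refine it into any population with proportions $\pi$. We may also permute the strata. So $P_1$ can be exchanged for $P_0$ in one stratum, whichever of the two occupies each of the others. After $n$ exchanges,
\[
[P_1,\ldots,P_1]\sim[P_0,\ldots,P_0]\sim[Q_0,\ldots,Q_0].
\]
The resulting shift refines the desired one through the second coordinate.
\end{proof}

\subsection*{S5. Proof of Theorem \ref{general}}

\paragraph{Part (i).}
Let $\mathcal D\subset\R^k$ consist of all differences of two points in the support of $\log\rho(X)$, where $\rho$ ranges over the weights of shifts in $\M$. This set is symmetric. By \eqref{loops}, for each $\zeta\in\mathcal D$ there is a loop whose log weight has both $0$ and $\zeta$ in its support. Moving two such loops to the same proportions and taking their product shows that $\mathcal D$ is closed under addition. So $\mathcal D$ is a group.

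By Proposition \ref{como}, no element of $\mathcal D$ has entries of both signs. Suppose that $\mathcal D$ contained two linearly independent vectors. Their span contains a nonzero vector with sum zero, and that vector has entries of both signs. So does a nearby rational combination. Clearing denominators gives a forbidden element of $\mathcal D$.

Thus $\mathcal D\subset\R v$ for some $v\in\mathcal V$, where we take $v=\one$ if $\mathcal D=\{0\}$. Every log weight is then a constant vector plus $a(x)v$, which is \eqref{tilt}.

\paragraph{Part (iii).}
Under composition of $v$-tilts, and under products, the functions $a$ add and the offsets add. For $v_y=0$ this uses $q_y=p_y$. Inversion changes both signs. If $v_y=1$, then $a$ equals $\log\rho_y$ up to a constant. Being a $v$-tilt with a given offset is therefore preserved by refinement in both directions. Hence $\M_{v,\psi}$ is an invariance.

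Every vector $t$ occurs as an offset. Take a two-point space on which $a$ has one value below $\min_yt_y$ and one above $\max_yt_y$, and choose each $p_y$ by the intermediate value theorem. So proportions are free.

For $v_y>0$, \eqref{tilt} gives
\[
t_y-\int a\,dp_y=\frac{\KL(p_y\|q_y)}{v_y},\qquad
\int a\,dq_y-t_y=\frac{\KL(q_y\|p_y)}{v_y}.
\]
For $v_y=0$, both left sides vanish. This proves \eqref{kl}.

Now let $(P,Q),(P,Q')\in\M_{v,\psi}$ have $Q_X=Q'_X$, and apply \eqref{kl} to $(Q,Q')\in\M_{v,\psi}$. The left side is zero. Under the condition on $\psi$, every term on the right is nonnegative. So $Q$ and $Q'$ have the same class-conditional laws, and nondegeneracy gives $Q=Q'$.

\paragraph{Part (ii).}
A class with $v_y=0$ is frozen, so all $v_y>0$. It suffices to prove that every loop has its offset in $\R\one$. Indeed, the product of one shift with the inverse of another having the same proportions is a loop. The offset is then a function $t(\pi_P,\pi_Q)$ modulo $\R\one$. It is additive by the product rule, and we can take $\psi(\pi)$ to represent $t(\pi^0,\pi)$ for a fixed $\pi^0$.

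Suppose that some loop has a nonconstant offset $t$. We construct a nontrivial shift in $\M$ that leaves the feature marginal unchanged.

\emph{Choice of the weight.} The function $a$ of the loop is not constant. Let $a_-<a_+$ be its essential bounds and put $D=a_+-a_-$. Then $a_-<t_y<a_+$ for all $y$. Choose $\tau\notin\{t_1,\ldots,t_k\}$ such that $S=\{y:t_y<\tau\}$ and $U=\{y:t_y>\tau\}$ are both nonempty. Put $c_0=1/(e^{3D}-1)$, and fix $\varepsilon\in(0,1/k)$ with $k\varepsilon/(1-k\varepsilon)<c_0$.

Let the probability vector $\pi$ equal $\varepsilon$ on $S$ and be constant on $U$. Let $\pi'$ equal $\varepsilon$ on $U$ and be constant on $S$. Move the loop to $\pi$, and take the product of $n$ copies of it with one fixed shift from $\pi$ to $\pi'$. We obtain $(P,Q)\in\M$ with proportions $\pi,\pi'$ and weights
\[
\rho_y=\exp\{v_y(A-s_y)\},\qquad s_y=nt_y+O(1),
\]
where $A$ is the sum of the $n+1$ tilt functions.

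The support of $A$ contains an arithmetic progression of step $D$ from $na_-+O(1)$ to $na_++O(1)$. For large $n$, the following sets therefore have positive mass, where $i\in S$ and $j\in U$:
\begin{gather*}
I_i=\{D<A-s_i<3D\},\qquad I_j=\{D<s_j-A<3D\},\\
I_0=\{0<A-n\tau<2D\}.
\end{gather*}
On $I_i\cup I_0\cup I_j$ we have $\rho_i>1>\rho_j$, with both weights bounded away from one. On this set define
\[
\Phi_{ij}=\Big(\frac1{\rho_i-1},\ \frac{\rho_j}{1-\rho_j}\Big).
\]
As $n\to\infty$, the conditional $P_X$-means of $\Phi_{ij}$ on $I_i$, $I_0$ and $I_j$ have the forms $(\alpha,o(1))$, $(o(1),o(1))$ and $(o(1),\alpha')$. Here $\alpha$ and $\alpha'$ are bounded and at least $c_0$. The point
\[
z^0=\frac{\varepsilon}{1-k\varepsilon}(|S|,|U|)
\]
has positive coordinates whose sum is less than $c_0$. Fix $n$ so large that $z^0$ is interior to the triangle spanned by the three means, for every $(i,j)\in S\times U$.

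\emph{Choice of the source.} Call a measure $\nu$ on the product of the feature space and $[k]$ \emph{balanced} if $\sum_y(\rho_y-1)\nu(dx,y)=0$. For a probability measure $m$ on $I_i\cup I_0\cup I_j$, let $K_{ij}(m)$ put $m/(\rho_i-1)$ on label $i$ and $m/(1-\rho_j)$ on label $j$. This measure is balanced. If $\int\Phi_{ij}\,dm=(z_1,z_2)$, its masses on the labels $(i,j)$ are $(z_1,z_2+1)$. After multiplication by $\rho$ they are $(z_1+1,z_2)$.

To obtain a population, we also need every label to be present on $\Omega=I_0\cup I_1\cup\cdots\cup I_k$. Applying \eqref{balance} to $\rho(x)-\one$ on each piece gives a bounded vector $c(x)\ge\one$ such that $K_0=\delta c_y(x)1_\Omega P_X(dx)$ is balanced. Subtract the label masses of $K_0$ and $\rho K_0$ from $\pi$ and $\pi'$, and call the results $\tilde\pi$ and $\tilde\pi'$. For small $\delta$, the numbers
\[
G_i=\tilde\pi'_i-\tilde\pi_i\quad(i\in S),\qquad G_j=\tilde\pi_j-\tilde\pi'_j\quad(j\in U)
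\]
are positive. Because $K_0$ is balanced, both groups have the same sum $G$.

As $\delta\to0$, the point $(\tilde\pi_i/G_i,\tilde\pi'_j/G_j)$ tends to $z^0$. For small $\delta$ it therefore equals $\int\Phi_{ij}\,dm_{ij}$ for a mixture $m_{ij}$ of the three conditional laws. Set
\[
P'=K_0+\sum_{i\in S,\,j\in U}\frac{G_iG_j}{G}K_{ij}(m_{ij}),\qquad Q'=\rho P' .
\]
Summing the label masses shows that $P'$ and $Q'$ have proportions $\pi$ and $\pi'$. Moreover, $P'$ is a population, $P'\le CP$ for some $C$, and $P'_X=Q'_X$.

Every $v_y$ is positive and $A$ is not constant, so $(P,Q)$ changes every class-conditional law. Lemma \ref{rew} therefore gives $(P',Q')\in\M$. Also $(P',P')\in\M$. Lemma \ref{split}(b), applied on $I_i\cup I_0\cup I_j$, contradicts identifiability. \qed

\subsection*{S6. Proof of Theorem \ref{ident}}

By Theorem \ref{general}(iii), $\GCS_v=\M_{v,0}$ is an identifiable invariance, and it contains label shift. Its submodels are identifiable too. It contains a tilt with nonconstant $a$, and such a tilt determines $v$. Hence no $\GCS_v$ is contained in another. It remains to prove necessity, now allowing frozen classes.

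Let $\M\supset\LS$ be an identifiable invariance. By transitivity, membership does not depend on the proportions, so we write $p\sim q$. By Theorem \ref{general}(i), all shifts in $\M$ are $v$-tilts for one $v$. Suppose that one of them has a nonconstant offset. After renumbering the labels, inverting the shift if necessary, and adding a constant to $a$, we have
\[
v_1>0,\qquad a_-<t_1=0<t_2<a_+ ,
\]
where $a_\pm$ are the essential bounds of $a$. Put $D=a_+-a_-$. The $n$-fold product $p^n\sim q^n$ has ratios $r_y=\exp\{v_y(A-nt_y)\}$, where $A=\sum_{l=1}^na(x_l)$.

\paragraph{Step 1: changing the law of class 2.}
Consider probability measures $\mu$ with bounded density with respect to $p_2^n$. When $v_2>0$, call $\mu$ \emph{admissible} if $\int r_2\,d\mu=1$. When $v_2=0$, call it admissible if every coordinate has law $p_2$. The admissible measures form a convex set that contains $p_2^n$.

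Suppose that an admissible $\mu$ also has density bounded away from zero. Then replacing $p_2^n$ by $\mu$, and $q_2^n$ by $r_2\mu$, keeps the shift in $\M$. For $v_2>0$ this is Lemma \ref{rew}. For $v_2=0$, apply the original tilt to one coordinate at a time. The law $\mu$ never changes and has marginals $p_2$, so each step refines the original shift.

We claim that, for large $n$, there are admissible $\mu^0$ and $\mu^1$ with
\begin{equation}\label{straddle}
\int r_1^{-1}\,d\mu^0<1<\int r_1^{-1}\,d\mu^1,\qquad r_1^{-1}=e^{-v_1A}.
\end{equation}

Suppose first that $v_2>0$. The support of $A$ contains the points $ja_++(n-j)a_-$, $0\le j\le n$. For large $n$ we can therefore condition $p_2^n$ on each of the events
\[
\{A<na_-/2\},\qquad\{0<A<nt_2\},\qquad\{r_2>2\}.
\]
On the first two, $r_2<1$. Some mixture of the second and third conditional laws is admissible. It is carried by $\{A>0\}$, and we take it as $\mu^0$. Some mixture of the first and third is also admissible, and it gives weight at least $1/2$ to the first. We take it as $\mu^1$. Then $\int r_1^{-1}d\mu^1\ge e^{nv_1|a_-|/2}/2>1$ for large $n$.

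Suppose next that $v_2=0$. Split $p_2$ at the quantiles of $a$, dividing atoms where necessary. This gives probability measures $p^{(j)}$ with $p_2=n^{-1}\sum_{j=1}^np^{(j)}$, and numbers $a_-=\alpha_0\le\cdots\le\alpha_n=a_+$, such that $a\in[\alpha_{j-1},\alpha_j]$ under $p^{(j)}$. Let $\mu^0$ be the average of $p^{(1)}\otimes\cdots\otimes p^{(n)}$ over cyclic permutations of the coordinates. Let $\mu^1=n^{-1}\sum_j(p^{(j)})^{\otimes n}$. Both have marginals $p_2$ and density at most $n^n$, so both are admissible.

Under $\mu^0$,
\[
A\ge\sum_{j=1}^n\alpha_{j-1}=\sum_{j=1}^n\alpha_j-D\ge nt_2-D>0
\]
for large $n$. Also $\alpha_1\le a_-/2$ for large $n$, so $\int r_1^{-1}d\mu^1\ge n^{-1}e^{nv_1|a_-|/2}>1$. This proves \eqref{straddle}.

Fix such an $n$. Mix $\mu^0$ and $\mu^1$ with a small amount of $p_2^n$, so that their densities are bounded below and \eqref{straddle} still holds. Put $\mu^s=(1-s)\mu^0+s\mu^1$ for $s\in[0,1]$.

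\paragraph{Step 2: matching the feature marginals.}
Let $\pi=(1-k\varepsilon)e_2+\varepsilon\one$ and $\pi'=(1-k\varepsilon)e_1+\varepsilon\one$. For small $\varepsilon$, define a measure $\sigma$ by
\begin{equation}\label{sigma}
(\pi'_1r_1-\pi_1)\,\sigma=(\pi_2-\pi'_2r_2)\,\mu^s+\varepsilon\sum_{y\ge3}(p_y^n-q_y^n).
\end{equation}
As $\varepsilon\to0$, its density with respect to $p_2^n$ converges to that of $r_1^{-1}\mu^s$, uniformly in the feature and in $s$.

Fix $\varepsilon$ so small that $\sigma$ has density bounded away from zero and infinity for all $s$, and that $\pi'_1r_1>\pi_1$ and $\pi'_2r_2<\pi_2$. By \eqref{straddle}, we may also require its mass to be below one at $s=0$ and above one at $s=1$. Choose $s$ so that the mass is one. Integrating \eqref{sigma} gives
\[
\pi'_1\int r_1\,d\sigma-\pi_1=\pi_2-\pi'_2=\pi'_1-\pi_1,
\]
so $\int r_1\,d\sigma=1$.

Step 1 and Lemma \ref{rew}, applied to class 1, now show that $\M$ contains the shift between
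\[
P'=(\pi;\sigma,\mu^s,p_3^n,\ldots,p_k^n)\quad\text{and}\quad
Q'=(\pi';r_1\sigma,r_2\mu^s,q_3^n,\ldots,q_k^n).
\]
Equation \eqref{sigma} says that $P'_X=Q'_X$. The weights satisfy $\rho_1>1>\rho_2$. The first is strictly increasing in the nonconstant function $A$, and the second is nondecreasing in $A$. Lemma \ref{split}(b) contradicts identifiability. Hence every offset lies in $\R\one$, and $\M\subset\GCS_v$. \qed

\subsection*{S7. Proof of Corollary \ref{logit}}

If $\M\subset\LS$, take $g_y(\pi)=\pi_y$. Otherwise the group $\mathcal D$ of Section S5 is nonzero. It is closed under permutations of the coordinates, so $v=\one$, and no class is frozen. Theorem \ref{general}(ii) gives $\M\subset\M_{\one,\psi}$. Bayes' formula and \eqref{tilt} then give the claim with $g_y(\pi)=\pi_ye^{-\psi_y(\pi)}$.

If $\LS\subset\M$, every pair of proportions is joined by a shift with zero offset. So $\psi$ is constant modulo $\R\one$, and $\M\subset\GCS$. \qed

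\end{document}
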